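# Sharp redundancy limits of support-based run-length coding for i.i.d. sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woldemariam, Liu and Scaglione compress a sequence by Golomb coding the run lengths of its symbol supports. Their bound on the gap to the entropy is about 1.47 bits per symbol on large uniform alphabets. We determine how far this method can be improved for long i.i.d. sequences over a fixed finite alphabet. The worst-case gap of the published scheme lies between 0.215 and 0.217. A simple change of symbol order and Golomb parameter lowers it to exactly $1-h(\varphi^{-2})\approx0.0406$, where $h$ is the binary entropy and $\varphi$ is the golden ratio. No encoder that splits the alphabet along a binary tree and prefix codes one run at a time has a smaller worst case. On every source, such an encoder loses at least $(R_H-f_{\max})/\kappa$, where $R_H$ is the Huffman redundancy, $f_{\max}$ is the largest probability, and the constant $\kappa\approx19.55$ is best possible. As $f_{\max}\to0$, the worst-case gap tends to about 0.0294 for the best order, and to a constant between 0.0087 and 0.0122 for the best tree.

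**Keywords:** Data compression, run-length coding, Golomb codes, Huffman codes, redundancy

## 1. Introduction

Long sequences of quantized values often have to be stored or sent before their distribution is known. Woldemariam, Liu and Scaglione [1] proposed a simple encoder for this task. It sends the symbol counts and then removes the symbols one by one, describing the positions of each by Golomb-coded run lengths [2]. Their bound on the redundancy, meaning the rate minus the entropy, tends to $2.914-\log_2e\approx1.47$ on large uniform alphabets. They also remark that they know of no universal run-length scheme that reaches the entropy.

The cost of a single run is well understood. Gallager and Van Voorhis [3] proved that Golomb codes are optimal prefix codes for geometric variables, and Zaman and Pippenger [4] described the periodic behavior of their redundancy. On binary sources, the worst loss is known to be about four percent (see, e.g., [5]). Adding up the worst cost of a run gives a guarantee of 0.107 bits per symbol on any alphabet. Coding runs in pairs, which we do not consider, lowers the cost further [6].

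Larger alphabets raise the question of how to reduce the source to binary vectors. Successive removal of symbols also appears in [7], and general binary trees appear in run-length compressed wavelet trees [8]. Every such reduction preserves the entropy, but the redundancy depends on the choice. For Huffman codes, the benchmark is Gallager's bound $f_{\max}+0.0861$ [9], and an analogue for Fano codes was recently proved in [10]. We know of no corresponding sharp result for run-length coding with an optimized order or tree.

In this paper, we find the exact minimax redundancy of encoders that prefix code one run at a time along an order or a tree. With the right order, no finite alphabet is worse than the binary one. We then prove a lower bound for every source, which gives the largest factor by which these encoders can reduce the Huffman redundancy, up to the additive term $f_{\max}$. Finally, we study their analogues of Gallager's constant. We determine the constant for orders, and reduce the one for trees to uniform sources and bound it on both sides. The lower bounds concern only the class defined in Section 2, which excludes arithmetic coding.

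## 2. Problem Formulation

Let $\mathbf x=[x_1,\dots,x_N]$ be i.i.d. with an unknown PMF $f$ on $L\ge2$ symbols, where $f_{\max}=f_0\ge\dots\ge f_{L-1}>0$. We fix $f$ and let $N\to\infty$. Logarithms are to base two, and $h$ is the binary entropy. Set
$$\varphi=\tfrac{1+\sqrt5}2,\qquad p^*=\varphi^{-2}=0.38196\ldots,\qquad r^*=1-h(p^*)=0.040581\ldots$$

Consider a full binary tree $T$ whose leaves are the symbols, with one child of each internal node marked. The *support vector* of a node has one entry for each position of $\mathbf x$ whose symbol lies below that node. The entry is one if the symbol lies below the marked child. Removing symbols one at a time corresponds to a *chain*, in which every internal node has a leaf child.

A *support encoder* first sends a header of at most $o(N)$ bits. The header may depend on $\mathbf x$. It specifies $T$, the marks, and an order of the nodes with parents before children. For each node in turn, the encoder then sends the length of the run of zeros before each one. Each run is sent with a prefix code, which may depend on the header and on all runs already sent.

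A run is geometric, with probabilities $pq^j$, where $q=1-p$. The Golomb code with parameter $M$ has mean length
$$\Lambda_M(p)=\log K+\frac{q^K}{w(1-w)},\qquad w=q^M, \tag{1}$$
where $K$ is any power of two in $[M,2M]$. By [3], this code is optimal among all prefix codes when
$$q^M+q^{M+1}\le1<q^{M-1}+q^M. \tag{2}$$
In particular, $M=1$ is optimal for $p\ge p^*$, and $M=2$ is optimal for $1/4\le p\le p^*$. Define the redundancies per run and per vector entry,
$$\rho_M(p)=\Lambda_M(p)-h(p)/p,\qquad \rho=\min_M\rho_M,\qquad r(p)=p\rho(p).$$
For $0<a\le b$, put $d(a,b)=a\,\rho\big(a/(a+b)\big)$. If the children of node $v$ have probabilities $a_v\le b_v$, let
$$R_T(f)=\sum_v d(a_v,b_v). \tag{3}$$
This parallels the usual node decomposition of Huffman redundancy [9].

Write $R_{\rm tree}$ and $R_{\rm ord}$ for the minimum of (3) over all trees and over all chains. Write $R_{\rm sort}$ for its value on the chain of [1], which removes the symbols $1,2,\dots,L-1$ in turn. Let $R_{\rm pub}$ be the value on that chain when $M$ is instead the integer nearest to $(\ln2)q/p$, as in [1, Theorem 1]. Let $R_H$ be the Huffman redundancy. Taking $M=1$ at every node of a Huffman tree shows that $R_{\rm tree}\le R_H$.

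**Proposition 1.** *Almost surely, the lower limit of the rate of any support encoder is at least $H(f)+R_{\rm tree}(f)$. If the encoder uses only chains, it is at least $H(f)+R_{\rm ord}(f)$. Both rates are attained without knowledge of $f$.*

*Proof.* Let $\Lambda=\min_M\Lambda_M$ and fix $\eta>0$. The functions $n:\{0,1,\dots\}\to\{0,1,\dots,\infty\}$ obeying Kraft's inequality form a compact set. For a geometric run with parameter $\pi$, the mean $\mathbb E\min(n,B)$ is continuous on this set. As $B\to\infty$, it increases to $\mathbb En\ge\Lambda(\pi)$. Hence one $B$ gives $\mathbb E\min(n,B)\ge\Lambda(\pi)-\eta$ for all $n$ and all of the finitely many $\pi$ that can occur.

Fix a header value. Let the marked child of $v$ have probability $\mu_v$ and conditional probability $\pi_v$. Generate $\mathbf x$ from independent infinite Bernoulli($\pi_v$) sequences, one per node, routing each position by the next unused bits. Given the sequences of earlier nodes and the earlier runs at $v$, the next run is geometric and its code is determined. Use a Golomb code wherever the encoder specifies none.

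Apply Azuma's inequality to the lengths truncated at $B$. Except with probability $e^{-\Omega(N)}$, the first $\lfloor(1-\eta)N\mu_v\rfloor$ runs at $v$ have average cost at least $\Lambda(\pi_v)-2\eta$, and all of them occur in the support vector. A union bound over the $2^{o(N)}$ headers and the Borel–Cantelli lemma make this hold for the actual header, for all large $N$.

Marking the heavier child costs one bit per entry, so it is never better than marking the lighter one. The chain rule therefore gives $\sum_v\mu_v\Lambda(\pi_v)\ge H(f)+R_T(f)$. Let $\eta\to0$.

For achievability, send the type, and choose the tree, marks and parameters that are optimal for the empirical PMF. There are finitely many trees, and $\rho$ is continuous. The claim follows from the strong law of large numbers. ∎

## 3. Proposed Method

The encoder of [1] needs only two changes to become minimax optimal.

**Symbol order.** Rare symbols are removed first, and the order of the last five is optimized.

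**Support encoding.** The Golomb parameter is taken from (2).

**Algorithm 1.**

1. Send the type of $\mathbf x$, and discard symbols that do not occur.
2. While more than five symbols remain, place a least frequent one next in the order.
3. Order the remaining symbols so as to minimize (3) for their empirical PMF.
4. At each node of this chain, mark the lighter child. Golomb code the runs, using (2) with the empirical conditional probability.

**Decoding.** With a fixed rule for ties, the decoder recomputes the chain and parameters from the type. It then recovers the supports in order. Steps 2 and 3 amount to sorting the counts and comparing at most 120 orders.

## 4. Asymptotic Analysis

**Cost of one run.** Put $\lambda=-\ln q$ and $\Phi(z)=\log(z/e)+4e^{-z}$. Let $\psi$ equal $\Phi$ on $[\ln2,2\ln2]$ and satisfy $\psi(2z)=\psi(z)$. This is the continuous periodic function studied in [3, 4], in a different parametrization. The function $\Phi$ increases up to $z=0.8140\ldots$, decreases up to $z=1.2123\ldots$, and increases afterwards. Evaluation at these points gives $0.025<\psi<0.0328$.

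With $u=\lambda/2$, direct calculation gives
$$h(p)/p=\log(e/\lambda)+\epsilon,\qquad \epsilon\ln2=u\coth u-1-\ln(u^{-1}\sinh u).$$
The last expression vanishes as $u\to0$, and its derivative is $1/u-u/\sinh^2u\in[0,u/3]$. Thus $0\le\epsilon\le0.0602\lambda^2$. By (1),
$$\rho_M(p)=\Phi(\lambda K)+q^K\Big(\frac1{w(1-w)}-4\Big)-\epsilon. \tag{4}$$

For $p\le1/2$, take $M$ from (2), and let $K$ be the power of two with $\lambda K\in[\ln2,2\ln2)$. Then $q^K\le\frac12<q^{K/2}$, so (2) gives $M\le K\le2M$. It also gives $w(1-w)\ge q/(1+q)^2$. Hence
$$\psi(\lambda)-\epsilon\le\rho(p)\le\psi(\lambda)+q^{K-1}p^2. \tag{5}$$

We use the following values of (1) minus $h(p)/p$, rounded to four decimals.

| $M$ | $p:\ \rho_M(p)$ |
|---|---|
| 6 | 1/9: 0.0299 |
| 4 | 0.15: 0.0265; 1/6: 0.0313; 0.181: 0.0485 |
| 3 | 0.181: 0.0480; 0.2: 0.0297; 0.23: 0.0342; 0.245: 0.0468 |
| 2 | 0.245: 0.0471; 0.26: 0.0306; 2/7: 0.0207; 4/13: 0.0264; 0.32: 0.0339; 1/3: 0.0451; 4/11: 0.0800; $p^*$: 0.1062 |

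**Lemma 1.** *Let $0<p\le1/2$ and $A=(0,\frac16]\cup[0.2,0.23]\cup[0.26,0.32]$.*

*(a) $\rho\le0.0405$ on $A$, and $\rho\le0.049$ on $(0,\frac13]$.*

*(b) $\rho\le\varphi^2r^*<0.107$. Also $r\le r^*$, with equality only at $p^*$, and $r\le0.0292$ outside $(\frac4{11},\frac25)$.*

*(c) $\rho\ge0.02$ on $(0,p^*]$, and $\rho\ge0.03$ on $[0.32,p^*]$.*

*Proof.* For $M=2,3,4$, the function $p\Lambda_M$ is a linear term plus $1/U(q)$. Here $U$ is $1+q$, $q+1+1/q$ and $1+q+q^2+q^3$, respectively. For $q\ge0.6$, we have $(1/U)''\ge-U''/U^2\ge-2$, whereas $-h''>5$. Thus $p\rho_M(p)-cp$ is convex on $(0,0.4]$ for every $c$. In particular, the maximum of $\rho_M$ on a closed subinterval occurs at an endpoint.

(a) Let $p<1-2^{-1/4}=0.1591\ldots$, so that $K\ge8$ in (5). If $K=8$, the last term of (5) is increasing in $p$ and is below $0.0076$. If $K\ge16$, then $p<0.083$ and the term is at most $p^2/(2q)<0.004$. So $\rho<0.0405$ in this range. The table and the endpoint property cover the remaining intervals.

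(b) For $p\le1/3$, use (a). On $[\frac13,p^*]$, use convexity and the table, noting that $\rho_2(p^*)=\rho_1(p^*)=\varphi^2r^*$. On $[p^*,\frac12]$, both $r=1-h$ and $\rho$ decrease, and $r(2/5)<0.0291$.

(c) For $p\le1/4$, (5) gives $\rho\ge0.025-0.0602\ln^2(4/3)>0.02$. On $[\frac14,p^*]$, let
$$g(p)=r(p)-0.02p=0.98p+\frac1{2-p}-h(p).$$
We have $g(2/7)>0.0002$, $|g'(2/7)|<0.002$ and $g''>5$, so $g>0$. Finally, the convex function $r(p)-0.03p$ is negative at $2/7$ and positive at $0.32$. It therefore stays positive up to $p^*$. ∎

**Worst case of the original order.** The first result separates the loss due to the order in [1] from the loss due to its parameter rule.

**Theorem 1.** *Over all finite alphabets and PMFs,*
$$0.215<\sup_fR_{\rm pub}(f)<0.217,\qquad \max_fR_{\rm sort}(f)=\varphi r^*=0.06566\ldots$$

*Proof.* Let $f'$ be $f$ conditioned on not being symbol 1. Then
$$R_{\rm sort}(f)=f_1\rho(f_1)+(1-f_1)R_{\rm sort}(f'), \tag{6}$$
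where a one-symbol source has redundancy zero. We prove $R_{\rm sort}\le\varphi r^*$ by induction on $L$.

If $f_1\le1/3$, use (6) and Lemma 1(a). If $f_0\ge p^*$, Lemma 1(b) gives $R_{\rm sort}\le(1-f_0)\varphi^2r^*\le\varphi r^*$. Otherwise $1/3<f_1\le f_0<p^*$, and
$$R_{\rm sort}\le r(f_1)+(1-2f_1)\varphi^2r^*.$$
The right side is convex in $f_1$. It is below $0.051$ at $1/3$ and equals $\varphi r^*$ at $p^*$. This completes the induction. For $f=(\varphi^{-2},\varphi^{-2},\varphi^{-3})$, both nodes have $p=p^*$, so the bound is attained.

The rule of [1] selects $M=1$ above $p_0=\ln2/(1.5+\ln2)=0.31605\ldots$ and $M\ge2$ below it. For $M\ge2$, we have $\lambda=\ln(1+(\ln2)/\mu)$ for some $\mu$ with $|\mu-M|\le1/2$. The inequalities $2x/(2+x)\le\ln(1+x)\le x$ give $0.487\le\lambda M\le0.925$. Thus $w\in[0.396,0.615]$ and $\lambda K\le1.85$. By (4),
$$\rho_M\le0.074+0.615\cdot0.224<0.212.$$

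Put $\beta=(1-p_0)\rho_1(p_0)=0.2163\ldots$. If the first node uses $M\ge2$, the analogue of (6) preserves the bound $R_{\rm pub}\le\beta$. Otherwise $f_0\ge f_1\ge p_0$. Every run has redundancy at most $\rho_1(p_0)$, so again $R_{\rm pub}\le\beta$.

For the lower bound, take $f=(q^3,p,pq,pq^2)$ with $p\downarrow p_0$. This PMF is sorted because $(1-p_0)^3>0.319$. All three nodes have conditional probability $p$ and use $M=1$. Hence $R_{\rm pub}=(1-h(p))(1+q+q^2)$, whose limit exceeds $0.215$. ∎

**Minimax redundancy.** A better order removes the whole worst-case penalty for having more than two symbols.

**Theorem 2.** *Every PMF on a finite alphabet satisfies $R_{\rm tree}\le R_{\rm ord}\le r^*$. Both equal $r^*$ for $f=(\varphi^{-1},\varphi^{-2})$, and both are smaller for every other PMF. Algorithm 1 has asymptotic redundancy at most $r^*$, almost surely.*

*Proof.* Lemma 1(b) settles $L=2$. For $L\ge3$, we prove $R_{\rm ord}<r^*$ by induction. If some $f_\ell$ lies in $A$, remove that symbol first. This gives $R_{\rm ord}\le0.0405f_\ell+(1-f_\ell)r^*<r^*$. So assume that no probability lies in $A$. All probabilities then exceed $1/6$, and $L\le5$.

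Consider an order whose last two symbols have total probability $m\ge3/7$, with the ratio of the larger to the smaller outside $(\frac32,\frac74)$. Suppose that every earlier removal has conditional probability at most $1/3$. By Lemma 1, its redundancy is at most
$$0.049(1-m)+0.0292m<0.04052<r^*. \tag{7}$$

Let $z\ge y$ be the two largest probabilities, and let $x$ be the smallest. First remove symbols in increasing order of probability. All removals before the last pair have conditional probability at most $1/3$, and $m=y+z\ge2/L$.

If $m<3/7$, then $L=5$ and $y\ge(1-m)/3$, so $y/m>4/9$. Since $r(4/9)<0.009$, the redundancy is at most $0.049\cdot\frac35+0.009\cdot\frac25<r^*$. If $m\ge3/7$, then (7) applies unless
$$\tfrac32<z/y<\tfrac74. \tag{8}$$
Assume (8) from now on.

For $L=5$, the inequality $1\le4y+z$ gives $z>3/11$, and $y+z<1/2$ gives $z<7/22$. Thus $z\in A$, a contradiction.

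For $L\in\{3,4\}$, keep $x$ and $z$ as the last pair.

- If $L=3$, then $y+z<5/6$. Hence $y<1/3$ and $x+z>2/3$.
- If $L=4$, first remove the third largest probability $s\le1/3$, and then $y$. Here $y+z<2/3$ gives $y<4/15<2x$, so $y/(x+y+z)<1/3$. Also $1\le3y+z<3z$, so $x+z>1/2$.

In both cases (7) applies unless $z/x<7/4$. In that event, every probability other than $z$ lies in $(\frac47z,\frac23z)$.

For $L=3$, we then have $y+\frac{11}7z<1\le2y+z$, which gives $\frac4{15}<y<\frac{14}{47}$. For $L=4$, we have $2s+\frac{11}7z<1<2s+\frac53z$, which gives $\frac{12}{59}<s<\frac{14}{61}$. Both intervals lie in $A$, a contradiction.

Finally, each removal in Step 2 of Algorithm 1 has empirical conditional probability at most $1/6$. The chosen chain therefore has $R_T\le r^*$ for the empirical PMF. Continuity and the strong law finish the proof. ∎

**A lower bound for every source.** Let $\nu(t)=2/t+\log(t/e)$ on $[1,2]$, extended by $\nu(2t)=\nu(t)$. Define
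$$\kappa=\max_{1\le t\le2}\frac{\nu(t)}{\psi(t)}.$$
Numerically $\kappa\approx19.55$, attained near $t=1.14$. The proof needs only $19<\kappa<22.3$. This follows from the value at $t=1$ and the bounds $\nu\le2-\log e$ and $\psi>0.025$.

**Theorem 3.** *Every PMF on a finite alphabet satisfies*
$$\frac{R_H(f)-f_{\max}}{\kappa}\le R_{\rm tree}(f)\le R_H(f).$$
*The left inequality fails for some PMFs if $\kappa$ is replaced by any smaller positive constant.*

*Proof.* The right inequality was noted in Section 2. For the left one, we use the convex function
$$P(x)=\max_{k\in\mathbb Z}\{(k+2)x-2^{k+1}\},$$
which interpolates $x\log x$ linearly between powers of two. It satisfies $P(2x)=2P(x)+2x$. Put $Q(x)=P(x)/x$. On $(2^k,2^{k+1})$, we have $Q'(x)=2^{k+1}/x^2\ge1/x$. Also $\nu(t)=2-Q(t)+\log(t/e)$.

*Step 1: one node.* For $a\le b$ and $p=a/(a+b)$, define
$$\Delta(a,b)=P(a+b)-P(a)-P(b)-(a+b)h(p).$$
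We claim that
$$\Delta(a,b)\le\kappa\,d(a,b). \tag{9}$$
If $p\ge p^*$, convexity gives
$$P(a+b)=2P\big(\tfrac{a+b}2\big)+a+b\le P(a)+P(b)+a+b.$$
Hence $\Delta\le(a+b)(1-h(p))=d$.

Now let $p<p^*$. Both sides of (9) double when $a$ and $b$ double, so assume $1\le b<2$. With $s=a/b$, we have
$$\frac{P(a+b)-P(b)}a-Q(a)\le2-Q(s), \tag{10}$$
with equality when $b=1$. Indeed, if $a+b\le2$, the fraction equals 2 and $Q(a)\ge Q(s)$. If $a+b>2$, the fraction equals $3-(2-b)/a$. Since $a\le2s\le2$ and $Q'(x)\le2/x^2$ for $x\le2$,
$$Q(2s)-Q(a)\le\frac2a-\frac1s=\frac{2-b}a.$$
Together with $Q(2s)=Q(s)+1$, this proves (10).

Next, $s=e^\lambda-1\ge\lambda e^{\lambda/2}$, so $Q(s)\ge Q(\lambda)+\lambda/2$. Therefore
$$\Delta(a,b)/a\le\nu(\lambda)-\lambda/2-\epsilon.$$
If $p\le0.32$, then $\lambda<0.386$ and $(\kappa-1)\epsilon\le21.3\cdot0.0602\lambda^2\le\lambda/2$. By (5), $\Delta/a\le\kappa(\psi(\lambda)-\epsilon)\le\kappa\rho(p)$. If $0.32<p<p^*$, Lemma 1(c) gives $\Delta/a<0.558<0.03\kappa\le\kappa\rho(p)$. This proves (9).

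*Step 2: summation.* For $\theta\in[1,2]$, put
$$S(\theta)=\frac{P(\theta)-\sum_\ell P(\theta f_\ell)}\theta-H(f).$$
For every tree, telescoping and the chain rule give $\sum_v\Delta(\theta a_v,\theta b_v)=\theta S(\theta)$. By (9), $S(\theta)\le\kappa R_{\rm tree}(f)$.

*Step 3: comparison with Huffman coding.* We recognize $S$ as the Lagrangian dual for Kraft's inequality, and round it. For integers $n_\ell$ with $Z=\sum_\ell2^{-n_\ell}$, the definition of $P$ gives
$$S(\theta)\le\sum_\ell f_\ell n_\ell-H(f)+\frac2\theta(Z-1). \tag{11}$$
Equality holds if $2^{-n_\ell}\le\theta f_\ell\le2^{1-n_\ell}$ for all $\ell$. Inserting the Huffman lengths shows that $S(\theta)\le R_H$.

Now start from $n_\ell=\lceil-\log f_\ell\rceil$, so that $Z\le1$. Set $\theta_\ell=2^{1-n_\ell}/f_\ell\in(1,2]$. Decrease the lengths by one, in increasing order of $\theta_\ell$. Decreasing all of them would give $Z>1$. Stop just before the first decrease that would make $Z>1$, say that of symbol $j$.

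At $\theta=\theta_j$, equality holds in (11), and $0\le1-Z<2^{-n_j}=\theta f_j/2$. The current lengths obey Kraft's inequality, so $R_H\le S(\theta)+f_j$. Step 2 now gives the stated bound.

*Step 4: sharpness.* Let $t$ attain $\kappa$, and put $a=t2^{-j}\le1$. Take $2^k$ symbols of weight $a$ and $2^k$ symbols of weight 1, normalized to a PMF. Pair each symbol of the first kind with one of the second, and place a balanced tree above the pairs. Since $d(x,x)=\Delta(x,x)=0$,
$$R_{\rm tree}\le\frac{d(a,1)}{1+a},\qquad R_H\ge S(1+a)=\frac{\Delta(a,1)}{1+a}.$$
As $k\to\infty$, $f_{\max}\to0$. As $j\to\infty$, equality in (10) gives $\Delta(a,1)/a\to\nu(t)$, while (5) gives $d(a,1)/a\to\psi(t)$. The ratio tends to $\kappa$. ∎

**Large alphabets.** Define
$$\sigma_{\rm ord}=\lim_{\delta\to0}\ \sup_{f_{\max}\le\delta}R_{\rm ord}(f),$$
and define $\sigma_{\rm tree}$ in the same way. For Huffman codes, this limit is Gallager's constant, about $0.0861$. Let $u_L$ be $L$ times the value of $R_{\rm tree}$ for the uniform PMF on $L$ symbols.

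**Theorem 4.** *We have*
$$\sigma_{\rm ord}=\max_{1\le t\le2}\int_0^1\psi(t/u)\,du\approx0.0294,$$
$$\sigma_{\rm tree}=\limsup_{L\to\infty}\frac{u_L}L,\qquad0.0087\le\sigma_{\rm tree}\le0.0122.$$

*Proof. Orders.* For the uniform PMF, every chain has redundancy $L^{-1}\sum_{n=2}^L\rho(1/n)$. Take $L=\lfloor2^k/t\rfloor$ and let $k\to\infty$. By (5), this Riemann sum tends to $\int_0^1\psi(t/u)\,du$.

For a general PMF with $f_{\max}\le\delta$, give the symbols independent uniform labels in $[0,1]$. Remove them in decreasing order of label. Given that symbol $\ell$ has label $u$, the probability $W$ remaining just before its removal has mean $u+O(\delta)$ and variance at most $\delta$. Its node costs at most $0.107f_\ell$, and it costs $f_\ell\rho(f_\ell/W)$ whenever $W\ge2f_\ell$.

The function $\psi$ is uniformly continuous in the logarithm of its argument. By (5) and Chebyshev's inequality, the expected cost of this node is therefore
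$$f_\ell\Big(\int_0^1\psi(f_\ell/u)\,du+o(1)\Big),$$
uniformly as $\delta\to0$. Summing over $\ell$ and choosing an order no worse than the average proves the formula.

*Lower bound for trees.* Put $c=0.02$, and let $x_0\in(1,2)$ solve
$$2\log(2/x_0)-(2-x_0)\log e=c.$$
The left side is decreasing and exceeds $0.0206$ at $1.77$, so $x_0>1.77$. Let $G(x)=x\log x+c(x-1)$ on $[1,x_0]$, and continue along the tangent line on $[x_0,2]$. The choice of $x_0$ gives $G(2)=2$. Extend $G$ by $G(2x)=2G(x)+2x$. Its slope increases at each power of two, so $G$ is convex.

Set $F(x)=G(x)-x\log x$. Then $F(2x)=2F(x)$, and $F'\le c$ wherever the derivative exists. Also $F\ge0$, because $F$ is concave on $[x_0,2]$ with nonnegative end values. For $a\le b$ and $p=a/(a+b)$, we claim that
$$F(a+b)-F(a)-F(b)\le d(a,b).$$
For $p\le p^*$, the left side is at most $ca$, and Lemma 1(c) applies. For $p\ge p^*$, convexity of $G$ bounds it by $(a+b)(1-h(p))$, as in the proof of (9).

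Summing over any tree with unit leaf weights gives $u_L\ge F(L)$. For $L=\lfloor1.77\cdot2^k\rfloor$, the ratio $F(L)/L$ tends to $0.02\cdot0.77/1.77>0.0087$.

*Upper bound for uniform sources.* For $a\le b$, we have $u_{a+b}\le u_a+u_b+d(a,b)$. In particular $u_{2n}\le2u_n$. By (5), $u_{n+1}\le u_n+0.0328$ for all large $n$. The table gives $u_8=0$ and
$$\begin{aligned}
u_{10}&\le2\rho(\tfrac15)<0.06, & u_{13}&\le\rho(\tfrac19)+4\rho(\tfrac4{13})<0.136,\\
u_7&\le\rho(\tfrac15)+2\rho(\tfrac27)<0.0713, & u_{14}&\le2u_7<0.143,\\
u_{15}&\le u_7+15\big(1-h(\tfrac7{15})\big)<0.12.
\end{aligned}$$
Let $m<m'$ be consecutive members of $8,10,13,14,15,16$. For large $k$ and $m2^k\le L\le m'2^k$,
$$\frac{u_L}L\le\frac{u_m+0.0328(m'-m)}{m'}<0.0122.$$

*Reduction to uniform sources.* Let $\sigma=\limsup u_L/L$. Clearly $\sigma_{\rm tree}\ge\sigma$. Fix $0<\eta<1/2$, and choose the following in turn.

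- Take a power of two $n\ge4/\eta$ such that $u_L/L\le\sigma+\eta$ for all $L\ge n/4$.
- Take an integer $J\ge1/\eta$ such that $R_{\rm tree}\le\sigma+2\eta$ for every PMF with between $n/4$ and $3n$ symbols whose probabilities differ by a factor of at most $2^{1/J}$. Continuity permits this.
- Take a power of two $B\ge J/\eta$, and put $\tau=1/(2nB)$.

Suppose $f_{\max}<\tau$. The *class* of a weight $x$ is $\lfloor J\{\log x\}\rfloor$, where braces denote the fractional part. Repeatedly merge two weights below $\tau$ that have the same class and the same value of $\lfloor\log x\rfloor$. Their sum has the same class, and its value of $\lfloor\log x\rfloor$ is larger by one.

A symbol at depth $D$ in a merged subtree of weight $W$ satisfies $D+\log(f_\ell/W)\le1/J$. Using $M=1$, all these subtrees together cost at most $\eta$.

At the end, there is at most one weight below $\tau$ per class and per value of $\lfloor\log x\rfloor$. These weights total at most $2J\tau\le\eta$. Separate them at the root and apply Theorem 2 to them. By Lemma 1(b), this costs at most $(0.107+r^*)\eta$.

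The other weights lie in $[\tau,2\tau)$ and have total $V\ge1/2$. Sort them, and cut the list into $B$ groups where the partial sums first reach the multiples of $V/B$. Each group has weight between $(1-2/n)V/B$ and $(1+2/n)V/B$, so it has between $n/4$ and $3n$ members. A balanced tree on the groups costs at most $\log(1+2/n)\le\eta$.

At most $J$ groups contain more than one class. Their total weight is at most $2\eta$, so Theorem 2 bounds their cost by $2\eta r^*$. Every other group costs at most $\sigma+2\eta$ times its weight. Thus $R_{\rm tree}(f)\le\sigma+5\eta$, and the result follows. ∎

## 5. Numerical Results

The table below illustrates the separate effects of the parameter, the order and the tree. Its entries are asymptotic redundancies in bits per symbol, evaluated from the formulas above without simulation.

| Bound or encoder | $f=(\varphi^{-2},\varphi^{-2},\varphi^{-3})$ | Uniform, $L=7$ |
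|---|---|---|
| Upper bound of [1] | 1.107 | 1.447 |
| Encoder of [1] | 0.0657 | 0.0606 |
| Huffman code | 0.0657 | 0.0498 |
| Order of [1], optimal parameters | 0.0657 | 0.0253 |
| Rarest symbol first, optimal parameters | 0.0091 | 0.0253 |

On the first source, changing the order reduces the redundancy by a factor of seven. On the second, all orders are equivalent, but a general tree helps. The bounds $F(7)\le u_7<0.0713$ place its optimal redundancy between 0.0085 and 0.0102.

## 6. Conclusion

For i.i.d. sources on finite alphabets, support encoders have minimax redundancy exactly $r^*\approx0.0406$. This value is attained by changing only the order and parameter rule of [1]. General trees cannot improve that worst case. They can reduce the Huffman redundancy by a factor approaching $\kappa\approx19.55$, and by no larger factor apart from the additive term $f_{\max}$. A positive worst-case gap remains even when every symbol is rare. Its exact value for trees, which lies between 0.0087 and 0.0122, is left open.
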